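# A Learned Temperature Makes InfoNCE Identifiable under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with the InfoNCE loss recovers spherical latent variables when positive pairs follow the von Mises–Fisher law built into the loss. Zimmermann et al. (2021), who proved this, observed that recovery survives severe violations of that law, but their proof needs an exact match. We determine when recovery holds for rotation-invariant positive pairs and a learned temperature. First, we prove a sharp lower bound on the uniformity term of InfoNCE in terms of the mean embedding, valid in every dimension and at every temperature. Second, we deduce a spectral criterion for the true latents to minimise the loss, which is necessary and sufficient in dimension at least three. Every unimodal rotation-invariant law meets it, and for these laws all minimisers recover the latents up to an orthogonal map. Recovery stays exact with a large finite number of negatives if the inverse temperature is capped, at any level. Third, we locate the fixed temperature at which recovery breaks down in high dimension, and we characterise recovery by encoders wider than the latent space.

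## 1 Introduction

A basic aim of representation learning is to recover the factors that generated the data without access to labels. Independent samples do not suffice when the generating map is nonlinear. Modern methods therefore use pairs of related observations, such as two augmentations of one image.

The most widely used objective for such pairs is InfoNCE (van den Oord et al., 2018; Chen et al., 2020). It embeds observations on a sphere and scores each pair by its inner product times an inverse temperature, which is often trained along with the encoder (Radford et al., 2021). Zimmermann et al. (2021) showed that this inverts the data-generating process if the latents are uniform on a sphere and positive pairs follow a von Mises–Fisher (vMF) conditional. They match the scale of the scores to the unknown concentration through a learnable rescaling, which amounts to learning the temperature.

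Their argument requires the scores to reproduce the true conditional exactly. They point out that this is unlikely on real data, and report experiments in which recovery persists under severe mismatch. A recent survey still summarises the theory by saying that "a contrastive objective identifies only the generative model it was built for" (Karakasis and Saad, 2026, §5.8.4). We address the question that these experiments leave open:

> *For which laws of positive pairs does InfoNCE still recover the latents exactly?*

The obstacle is partial collapse. An encoder can bring positive pairs closer by contracting its image into a small cap, and a learned temperature can then undo the contraction. In high dimension the two effects cancel to leading order. Section 5 gives arbitrarily contracted encoders whose loss is within $O(1)$ of an optimum of order $d$. Excluding them requires an inequality that is tight at all temperatures.

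**Main contributions**

1. We prove such an inequality (Theorem 3.1). It gives the best possible lower bound on the loss in terms of the embedding dimension and the largest correlation between the two views (Theorem 3.2).
2. We characterise the rotation-invariant laws for which the true latents minimise InfoNCE with a learned temperature (Theorem 4.2). All unimodal laws give exact recovery (Corollary 4.4), also with finitely many negatives and a capped inverse temperature (Theorem 4.5).
3. We show that a fixed inverse temperature stops giving recovery at $d\lambda/(1-\lambda^2)+O(\sqrt d)$, where $\lambda$ is the mean cosine of a positive pair (Proposition 5.1). For wider encoders we give a different necessary and sufficient condition (Theorem 5.2).

All results concern global minimisers of the population loss over measurable encoders, with one encoder shared by the two views.

## 2 Related work

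Identifiability results for contrastive learning go back to nonlinear independent component analysis (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019). The usual proof shows that the optimal score equals a log-density ratio and reads the latents off this identity. Zimmermann et al. (2021) carried it out for InfoNCE. Rusak et al. (2025) treat anisotropic conditionals by changing the loss to match them, and Reizinger et al. (2025) treat classification with vMF clusters. Zaliaduonis et al. (2026) study sampling conditions in the vMF model. Under misspecification the density-ratio identity is unavailable.

Other analyses split the loss into two terms. Wang and Isola (2020) identified the alignment and uniformity terms and showed that the uniform distribution minimises the second; see also Zhao et al. (2026). Under a centring or whitening constraint, alignment is maximised by leading eigenfunctions of the positive-pair operator. This fact underlies slow feature analysis (Sprekeler et al., 2014) and the spectral contrastive loss (HaoChen et al., 2021). InfoNCE imposes no such constraint, so its two terms compete.

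The nearest precedent for our approach is Betser et al. (2026). They bound alignment using maximal correlation and the mean embedding, and inequality (4) below is their Proposition 1. To offset the mean, they add an entropic regulariser to the loss. We show that the uniformity term already offsets it. Our proof starts from the representation of entropic self-transport by a kernel norm (Feydy et al., 2019). InfoNCE has previously been linked to entropic transport by Shi et al. (2023).

## 3 A sharp bound for InfoNCE at every temperature

Let $d\ge2$, let $\mathbb S=\mathbb S^{d-1}$ be the unit sphere in $\mathbb R^d$, and let $\sigma$ be its uniform probability measure. A *positive pair* $(X,\tilde X)$ consists of two random elements with the same marginal law. *Negatives* $X_1,\dots,X_M$ are drawn from that marginal, independently of each other and of the pair. For a measurable encoder $h$ with values in $\mathbb S$ and an inverse temperature $\kappa>0$, the InfoNCE loss is

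$$
\mathcal L_M(h,\kappa)=\mathbb E\left[-\log\frac{e^{\kappa h(X)\cdot h(\tilde X)}}{e^{\kappa h(X)\cdot h(\tilde X)}+\sum_{j=1}^M e^{\kappa h(X)\cdot h(X_j)}}\right].
$$

Write $\nu$ for the law of $h(X)$. As $M\to\infty$, $\mathcal L_M-\log M$ converges to

$$
\mathcal L(h,\kappa)=-\kappa\,\mathbb E[h(X)\cdot h(\tilde X)]+U_\kappa(\nu),\qquad
U_\kappa(\nu)=\int\log\left(\int e^{\kappa x\cdot y}\,d\nu(y)\right)d\nu(x). \tag{1}
$$

This is the objective of Wang and Isola (2020) and Zimmermann et al. (2021). *Learning the temperature* means minimising jointly over $h$ and $\kappa$. We identify encoders that agree almost surely.

Define
$$
\Lambda(\kappa)=\log\int e^{\kappa x_1}\,d\sigma(x),\qquad A=\Lambda'.
$$
The function $A$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, and $U_\kappa(\sigma)=\Lambda(\kappa)$. Our first result quantifies how much uniformity is lost by an embedding with non-zero mean.

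**Theorem 3.1 (Uniformity inequality).** *Let $\kappa>0$, and let $\nu$ be a probability measure on $\mathbb S$ whose mean has norm $m$. Then*
$$
U_\kappa(\nu)\ \ge\ \kappa m^2+\Lambda\big(\kappa(1-m^2)\big). \tag{2}
$$
*Equality holds if and only if $\nu=\sigma$ or $\nu$ is a point mass.*

The proof is in Appendix A. To apply the theorem, define the *persistence* of the pair by
$$
\rho=\sup\big\{\mathbb E[\phi(X)\phi(\tilde X)]:\ \mathbb E\phi(X)=0,\ \mathbb E\phi(X)^2=1\big\},
$$
and assume $0<\rho<1$. Set
$$
\ell(s)=\Lambda(s)-\rho s,\qquad \kappa^\star=A^{-1}(\rho),\qquad \mathcal I_d(\rho)=-\ell(\kappa^\star)>0. \tag{3}
$$
The function $\ell$ is strictly convex, with minimum at $\kappa^\star$. Applying the definition of $\rho$ to each centred coordinate of $h$ gives
$$
\mathbb E[h(X)\cdot h(\tilde X)]\le m^2+\rho(1-m^2). \tag{4}
$$
When (2) and (4) are substituted into (1), the terms $\kappa m^2$ cancel:
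$$
\mathcal L(h,\kappa)\ \ge\ \ell\big(\kappa(1-m^2)\big)\ \ge\ -\mathcal I_d(\rho). \tag{5}
$$
The equality cases identify a latent variable $Z=z(X)\in\mathbb S$ under the following conditions.

> **Conditions**
>
> (C1) $Z$ is uniform on $\mathbb S$.
>
> (C2) $Z$ attains the persistence: $\mathbb E[z(X)\cdot z(\tilde X)]=\rho$.
>
> (C3) Every function attaining the supremum that defines $\rho$ is a linear function of $Z$.

**Theorem 3.2 (Latent recovery).** *Suppose that $0<\rho<1$.*

1. *Every $(h,\kappa)$ satisfies $\mathcal L(h,\kappa)\ge-\mathcal I_d(\rho)$. Equality holds if and only if $\kappa=\kappa^\star$, $h(X)$ is uniform, and $\mathbb E[h(X)\cdot h(\tilde X)]=\rho$.*
2. *Under (C1)–(C3), the joint minimisers of $\mathcal L$ are exactly the pairs $(Oz,\kappa^\star)$ with $O\in\mathrm O(d)$.*
3. *Under (C1)–(C3), for each fixed $\kappa\in(0,\kappa^\star]$, the minimisers of $\mathcal L(\cdot,\kappa)$ are exactly the maps $Oz$ with $O\in\mathrm O(d)$.*

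**Proof.** Equality throughout (5) means equality in (2) and (4) together with $\kappa(1-m^2)=\kappa^\star$. The last equation excludes point masses, so Theorem 3.1 gives part 1.

By (C1) and (C2), each $(Oz,\kappa^\star)$ attains the bound. Conversely, if $(h,\kappa)$ attains it, then every coordinate of $h$ is centred and satisfies $\mathbb E[h_i(X)h_i(\tilde X)]=\rho\,\mathbb E h_i(X)^2$. By (C3), $h=Bz$ for a matrix $B$. By (C1), $|Bx|=1$ on $\mathbb S$, so $B$ is orthogonal.

For part 3, $\ell$ is strictly decreasing on $[0,\kappa^\star]$. Hence (5) gives $\mathcal L(h,\kappa)\ge\ell(\kappa)=\mathcal L(Oz,\kappa)$, with the same equality conditions on $h$. ∎

**Remark 3.3.** The conditions involve no parametric form, and they allow the data to contain other, less persistent factors. Pairs with a vMF conditional attain the bound in part 1 for every $d$ and $\rho$ (see Corollary 4.4), so it cannot be improved.

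## 4 Isotropic pairs: a characterisation of recovery

We now turn to the model of Zimmermann et al. (2021). Latents $Z,\tilde Z\in\mathbb S$ are observed through an injective Borel map $g$ into a Euclidean space. Every Borel function of $Z$ is then a Borel function of $g(Z)$, so we regard $h$ as a map on the latent sphere. Recovery means that $h$ is an orthogonal map.

**Definition 4.1 (Isotropy).** The pair is *isotropic* if $(OZ,O\tilde Z)$ has the same law as $(Z,\tilde Z)$ for every $O\in\mathrm O(d)$.

An isotropic pair has uniform marginals, and the law of $Z\cdot\tilde Z$ can be arbitrary. Let $P_{k,d}$ be the Legendre polynomial of degree $k$ in dimension $d$, normalised by $P_{k,d}(1)=1$. Put
$$
\lambda_k=\mathbb E P_{k,d}(Z\cdot\tilde Z)\in[-1,1],\qquad \lambda=\lambda_1=\mathbb E[Z\cdot\tilde Z].
$$
From now on we assume $0<\lambda<1$, and define $\ell$ and $\kappa^\star$ by (3) with $\lambda$ in place of $\rho$.

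Write $h_k$ for the projection of $h$ onto spherical harmonics of degree $k$, and $\|\cdot\|$ for the norm of $L^2(\sigma)$. The Funk–Hecke formula (Atkinson and Han, 2012, Ch. 2) gives
$$
\mathbb E[h(Z)\cdot h(\tilde Z)]=\sum_{k\ge0}\lambda_k\|h_k\|^2 \tag{6}
$$
for every square-integrable $h$.

### 4.1 Recovery with a learned temperature

By (6), $\rho=\sup_{k\ge1}\lambda_k$. Condition (C1) always holds. Condition (C2) holds if $\lambda_k\le\lambda$ for all $k\ge2$, and (C3) holds if these inequalities are strict. This proves the first part of the next theorem. The second is proved in Appendix B.1.

**Theorem 4.2 (Spectral criterion).** *Let the pair be isotropic.*

1. *If $\lambda_k\le\lambda$ for all $k\ge2$, then every $(O,\kappa^\star)$ with $O\in\mathrm O(d)$ minimises $\mathcal L$. If the inequalities are strict, there are no other minimisers.*
2. *If $d\ge3$ and $\lambda_k>\lambda$ for some $k\ge2$, then no orthogonal map minimises $\mathcal L(\cdot,\kappa)$ for any $\kappa>0$.*

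The strict criterion holds whenever closer points are more likely to form a positive pair.

**Definition 4.3 (Unimodality).** An isotropic pair is *unimodal* if its density with respect to $\sigma\otimes\sigma$ is $\psi(z\cdot\tilde z)$, where $\psi$ is non-decreasing and non-constant on $(-1,1)$.

Appendix B.2 shows that unimodal pairs satisfy $0<\lambda<1$ and $\sup_{k\ge2}\lambda_k<\lambda$.

**Corollary 4.4.** *For every $d\ge2$ and every unimodal pair, the minimisers of InfoNCE with a learned temperature are exactly the orthogonal maps, with $\kappa=A^{-1}(\mathbb E[Z\cdot\tilde Z])$.*

The case $\psi(t)\propto e^{\kappa_0t}$ is the spherical identifiability theorem of Zimmermann et al. (2021). The corollary also covers projected Gaussian noise, heavy-tailed functions of geodesic distance, and uniform noise in a cap. Each of these may be mixed with any fraction less than one of unrelated pairs.

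### 4.2 Recovery with finitely many negatives

Convergence of $\mathcal L_M-\log M$ to $\mathcal L$ would by itself give only approximate recovery. Isotropy gives more. The gradient of the difference at the identity encoder is rotation-equivariant, and is therefore normal to the sphere. The difference then has no first-order effect, and the minimiser does not move. We cap the inverse temperature, as is done in practice (Radford et al., 2021).

**Theorem 4.5 (Finitely many negatives).** *Let the pair be isotropic with $\sup_{k\ge2}\lambda_k<\lambda$, for example unimodal. For every $\bar\kappa>0$ there is an $M_0$, depending on $\bar\kappa$ and the law of the pair, with the following property. For all $M\ge M_0$, the loss $\mathcal L_M$ attains its minimum over encoders $h$ and $\kappa\in[0,\bar\kappa]$, and the minimising encoders are exactly the orthogonal maps.*

The proof is in Appendix B.3.

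## 5 Fixed temperatures and wide encoders: the limits of recovery

### 5.1 Fixed temperatures

Theorem 3.2 gives recovery at every fixed $\kappa\le\kappa^\star$. Beyond $\kappa^\star$, an encoder can lower the effective inverse temperature by contracting. In high dimension this becomes profitable almost at once. Write $\chi(t)=t/(1-t^2)$.

**Proposition 5.1.** *For each $\lambda\in(0,1)$ there are constants $C_\lambda$ and $d_\lambda$ such that the following holds for every unimodal pair with mean cosine $\lambda$.*

1. *If $0<\kappa\le(d-1)\chi(\lambda)$, the minimisers of $\mathcal L(\cdot,\kappa)$ are exactly the orthogonal maps.*
2. *If $d\ge d_\lambda$ and $\kappa\ge d\chi(\lambda)+C_\lambda\sqrt d$, no orthogonal map minimises $\mathcal L(\cdot,\kappa)$.*

The proof is in Appendix C.1. By Lemma A.1, $\kappa^\star$ lies between $(d-1)\chi(\lambda)$ and $d\chi(\lambda)$. The learned temperature therefore lies in the recovery region, within a factor $1+O(d^{-1/2})$ of temperatures at which recovery fails.

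### 5.2 Wide encoders

Now let $h$ take values in $\mathbb S^{n-1}$ with $n>d$, keeping the loss (1). Let $\lambda_k^\star$ be the eigenvalues of the vMF pair on $\mathbb S$ with concentration $\kappa^\star$, so that $\lambda_1^\star=\lambda$.

**Theorem 5.2 (Wide encoders).** *Let the pair be isotropic, let $n>d$, and let the temperature be learned. If $\lambda_k\le\lambda_k^\star$ for all $k\ge2$, the minimisers are exactly the pairs*
$$
\kappa\ge\kappa^\star,\qquad h(z)=\sqrt{\kappa^\star/\kappa}\;Oz+c,
$$
*where $O\in\mathbb R^{n\times d}$, $O^\top O=I_d$, $O^\top c=0$ and $|c|^2=1-\kappa^\star/\kappa$. Otherwise, no affine encoder is a minimiser.*

The proof is in Appendix C.2. This criterion is much more restrictive than that of Theorem 4.2. For example, mix a vMF pair of concentration $\kappa_0$ with a fraction $\varepsilon\in(0,1)$ of unrelated pairs, so that $\kappa^\star<\kappa_0$. The vMF eigenvalues are the Bessel ratios $I_{k+d/2-1}(\kappa)/I_{d/2-1}(\kappa)$, and $I_\alpha(\kappa)/\kappa^\alpha$ increases with $\kappa$. Hence $\lambda_k/\lambda_k^\star$ is at least a constant times $(\kappa_0/\kappa^\star)^k$, and the criterion fails. For such data, recovery is exact at $n=d$, while no minimiser is affine at any $n>d$.

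## 6 Discussion

For isotropic pairs, recovery by InfoNCE with a learned temperature is governed by the ordering of the eigenvalues $\lambda_k$, and does not require the vMF form. Three questions remain. First, we do not treat non-uniform marginals, or anisotropic pairs that violate (C2), although the experiments of Zimmermann et al. (2021) suggest approximate recovery beyond the isotropic case. Second, Theorem 4.5 caps the inverse temperature and gives no explicit value of $M_0$. Third, our proof uses a shared encoder, and the two-encoder objectives of multimodal learning need a different argument.

## References

- Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Mathematics of Computation* 28.
- Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.
- Betser, R., Gofer, E., Levi, M. Y. and Gilboa, G. (2026). InfoNCE induces Gaussian distribution. *ICLR*. arXiv:2602.24012.
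- Chen, T., Kornblith, S., Norouzi, M. and Hinton, G. (2020). A simple framework for contrastive learning of visual representations. *ICML*.
- Duffin, R. J. (1971). Yukawan potential theory. *Journal of Mathematical Analysis and Applications* 35.
- Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
- Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.
- HaoChen, J. Z., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Hyvärinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.
- Hyvärinen, A., Sasaki, H. and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
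- Karakasis, P. A. and Saad, W. (2026). From common information to canonical correlation analysis and beyond. arXiv:2610.28978.
- van den Oord, A., Li, Y. and Vinyals, O. (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Pacella, F. and Weth, T. (2007). Symmetry of solutions to semilinear elliptic equations via Morse index. *Proceedings of the AMS* 135.
- Palais, R. S. (1979). The principle of symmetric criticality. *Communications in Mathematical Physics* 69.
- Radford, A. et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
- Reizinger, P. et al. (2025). Cross-entropy is all you need to invert the data generating process. *ICLR*.
- Rusak, E., Reizinger, P., Juhos, A., Bringmann, O., Zimmermann, R. S. and Brendel, W. (2025). InfoNCE: Identifying the gap between theory and practice. *AISTATS*. arXiv:2407.00143.
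- Shi, L., Zhang, G., Zhen, H., Fan, J. and Yan, J. (2023). Understanding and generalizing contrastive learning from the inverse optimal transport perspective. *ICML*.
- Sprekeler, H., Zito, T. and Wiskott, L. (2014). An extension of slow feature analysis for nonlinear blind source separation. *JMLR* 15.
- Wang, T. and Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*. arXiv:2005.10242.
- Zaliaduonis, J., Putzky, P., Richter, T. and Gatidis, S. (2026). The loss is not enough: Sampling conditions and inductive bias in contrastive representation learning. arXiv:2606.04280.
- Zhao, R., Chen, Y., Zhang, J., Zou, Z. and Che, T. (2026). Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299.
- Zimmermann, R. S., Sharma, Y., Schneider, S., Bethge, M. and Brendel, W. (2021). Contrastive learning inverts the data generating process. *ICML*. arXiv:2102.08850.

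## A Additional material for Section 3

### A.1 Preliminaries

The following bounds are classical (Amos, 1974). We include a proof of the strict form that we need.

**Lemma A.1.** *For $\kappa>0$, $(d-1)\chi(A(\kappa))<\kappa<d\chi(A(\kappa))$.*

**Proof.** The function $e^{\Lambda(|\theta|)}=\int e^{\theta\cdot x}d\sigma(x)$ equals its own Laplacian, so $A'+A^2+(d-1)A/\kappa=1$. The left inequality follows from $A'>0$. For the right one, put $Q=dA-\kappa(1-A^2)=A-\kappa A'$. Then $(\kappa^{d-1}Q)'=2\kappa^dAA'>0$, so $Q>0$. ∎

We also use the following facts about operators $\mathcal D=\Delta+v\cdot\nabla-c$ with constant coefficients and $c\ge0$ (Gilbarg and Trudinger, 2001, Corollary 3.2, Lemma 3.4, Theorems 3.5 and 6.13).

- On a ball, $\mathcal Du=0$ has a unique solution, continuous up to the boundary, for any continuous boundary data.
- If $\mathcal Du\le0$ in a bounded domain and $u\ge0$ on its boundary, then either $u\equiv0$ or $u>0$ inside.
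- In the latter case, the outward normal derivative of $u$ is negative at any boundary point where $u=0$, the derivative exists and an interior ball touches (Hopf's lemma).

### A.2 Proof of Theorem 3.1

The proof has three parts. We first bound $U_\kappa$ from below using an arbitrary test measure. We then construct test measures for which this bound depends on $\nu$ only through its mean. Finally, we show that the best such bound, less $\kappa m^2$, increases with $m$ when $\kappa(1-m^2)$ is held fixed.

**Setup.** Rotate so that $\nu$ has mean $me$, where $e$ is the first basis vector. For finite signed measures on $\mathbb S$, write
$$
G_\kappa\beta(x)=\int e^{\kappa x\cdot y}\,d\beta(y),\qquad \langle\alpha,\beta\rangle_\kappa=\int G_\kappa\beta\,d\alpha .
$$
This is an inner product, because $\langle\beta,\beta\rangle_\kappa=\sum_j\frac{\kappa^j}{j!}\left|\int x^{\otimes j}d\beta\right|^2$ and polynomials are dense in $C(\mathbb S)$.

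The first lemma combines Jensen's inequality with a dual form of the kernel-norm representation of Feydy et al. (2019).

**Lemma A.2 (Test measures).** *For every non-zero finite positive measure $\beta$ on $\mathbb S$,*
$$
U_\kappa(\nu)\ge2\int\log G_\kappa\beta\,d\nu-\log\langle\beta,\beta\rangle_\kappa .
$$
*In particular $U_\kappa(\nu)\ge\Lambda(\kappa)$, with equality only for $\nu=\sigma$.*

**Proof.** For $\varphi\in C(\mathbb S)$, let $T\varphi=-\log G_\kappa(e^\varphi\nu)$. This function is $\kappa$-Lipschitz. Hence $\varphi\mapsto T\varphi-T\varphi(e)$ is a continuous self-map of the compact convex set of $\kappa$-Lipschitz functions vanishing at $e$. Schauder's theorem gives $T\varphi_0=\varphi_0+c$ for some $\varphi_0$ and $c$. Then $\varphi=\varphi_0+c/2$ satisfies $T\varphi=\varphi$.

It follows that $K(x,dy)=e^{\varphi(x)+\varphi(y)+\kappa x\cdot y}\nu(dy)$ is a Markov kernel, reversible with respect to $\nu$. By Jensen's inequality,
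$$
U_\kappa(\nu)=\int\log\left(\int e^{-\varphi(x)-\varphi(y)}K(x,dy)\right)d\nu(x)\ge-2\int\varphi\,d\nu .
$$
The measure $\alpha=e^\varphi\nu$ satisfies $\langle\alpha,\alpha\rangle_\kappa=1$. Cauchy–Schwarz and Jensen's inequality give
$$
\tfrac12\log\langle\beta,\beta\rangle_\kappa\ge\log\langle\alpha,\beta\rangle_\kappa\ge\int(\varphi+\log G_\kappa\beta)\,d\nu .
$$
The two displays prove the bound.

For $\beta=\sigma$ the bound equals $\Lambda(\kappa)$. Equality then forces $\alpha$ to be proportional to $\sigma$. In that case $\varphi=-\log G_\kappa\alpha$ is constant, and so $\nu=\sigma$. ∎

For the second part we use the harmonic measure of the equation $\Delta u=\kappa^2u$ (Duffin, 1971).

**Lemma A.3 (Exponential potentials).** *For $\kappa>0$ and $0\le b\le\kappa$, there is a positive measure $\beta_{\kappa,b}$ of mass at most one such that*
$$
G_\kappa\beta_{\kappa,b}(x)=e^{bx_1}\qquad\text{for all }x\in\mathbb S.
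$$
*It is weakly continuous in $(\kappa,b)$ and invariant under orthogonal maps fixing $e$. It has full support if $b<\kappa$. Moreover, $\beta_{\kappa,0}=e^{-\Lambda(\kappa)}\sigma$ and $\beta_{\kappa,\kappa}$ is the unit point mass at $e$.*

**Proof.** For $\phi\in C(\mathbb S)$, let $H_\kappa\phi$ solve $\Delta u=\kappa^2u$ in the unit ball with boundary values $\phi$. By the maximum principle, $\phi\mapsto H_\kappa\phi(be/\kappa)$ is a positive linear functional of norm at most one. Let $\beta_{\kappa,b}$ be the measure representing it.

For $x\in\mathbb S$, the function $\theta\mapsto e^{\kappa x\cdot\theta}$ solves the equation. Evaluating it at $be/\kappa$ gives the formula for $G_\kappa\beta_{\kappa,b}$. The maximum principle also gives
$$
\|H_\kappa\phi-H_{\kappa'}\phi\|_\infty\le\kappa^{-2}|\kappa^2-\kappa'^2|\,\|\phi\|_\infty .
$$
Since $H_\kappa\phi$ is continuous on the closed ball, weak continuity follows. Invariance follows from uniqueness of the solution, and full support from its strict positivity inside the ball for non-zero $\phi\ge0$. At $b=0$ the measure is invariant under $\mathrm O(d)$, so it is a multiple of $\sigma$. At $b=\kappa$ the functional is evaluation at $e$. ∎

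Define
$$
N(\kappa,b)=\langle\beta_{\kappa,b},\beta_{\kappa,b}\rangle_\kappa=\int e^{bx_1}d\beta_{\kappa,b}(x).
$$
This function is positive and continuous, with $N(\kappa,0)=e^{-\Lambda(\kappa)}$ and $N(\kappa,\kappa)=e^\kappa$. Lemma A.2 now reads
$$
U_\kappa(\nu)\ge2bm-\log N(\kappa,b)\qquad(0\le b\le\kappa). \tag{7}
$$

To study $N$, fix $b<\kappa$ and abbreviate $a=b/\kappa$ and $\beta=\beta_{\kappa,b}$. Consider the symmetric probability measure
$$
\pi(dx,dy)=N^{-1}e^{\kappa x\cdot y}\beta(dx)\beta(dy).
$$
Its marginals are $\omega=N^{-1}e^{bx_1}\beta$, and the conditional law of $y$ given $x$ is $e^{\kappa x\cdot(y-ae)}\beta(dy)$. The function
$$
w(\theta)=\int e^{\kappa\theta\cdot(y-ae)}\,d\beta(y),\qquad\theta\in\mathbb R^d,
$$
is smooth and equals $1$ on $\mathbb S$. Its gradient is therefore normal to $\mathbb S$, say $\nabla w(x)=\kappa\,r(x_1)\,x$. The coefficient $r$ depends only on $x_1$ because $\beta$ is invariant under maps fixing $e$. Thus
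$$
\mathbb E_\pi[y\mid x]=ae+r(x_1)\,x. \tag{8}
$$

The next lemma is the key step. It applies the maximum principle to an angular derivative, a device familiar from the symmetry theory of elliptic equations (Pacella and Weth, 2007).

**Lemma A.4 (Monotonicity).** *If $0<b<\kappa$, then $r$ is strictly decreasing.*

**Proof.** The function $e^{\kappa a\theta_1}w(\theta)$ solves $\Delta u=\kappa^2u$. Hence $\mathcal Dw=0$, where
$$
\mathcal D=\Delta+2\kappa a\,\partial_1-\kappa^2(1-a^2).
$$
The function $w$ is even in $\theta_2$, and $\partial_2^2w>0$ because $\beta$ has full support. So $\partial_2w$ vanishes on $\{\theta_2=0\}$ and is positive on $\{\theta_2>0\}$.

Let $\Omega=\theta_2\partial_1-\theta_1\partial_2$. This operator commutes with $\Delta$, and $\partial_1\Omega-\Omega\partial_1=-\partial_2$. On the half-ball $B_+=\{|\theta|<1,\ \theta_2>0\}$ we obtain
$$
\mathcal D(\Omega w)=-2\kappa a\,\partial_2w<0 .
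$$
Furthermore, $\Omega w=0$ on the boundary of $B_+$. On the spherical part this holds because $w$ is constant, and on the flat part because $\theta_2=\partial_2w=0$. Therefore $\Omega w>0$ in $B_+$.

By Hopf's lemma, $x\cdot\nabla(\Omega w)(x)<0$ at every $x\in\mathbb S$ with $x_2>0$. Since $\Omega$ commutes with $\theta\cdot\nabla$ and is tangent to $\mathbb S$, this quantity equals $\kappa x_2r'(x_1)$. Hence $r'<0$ on $(-1,1)$. ∎

**Lemma A.5 (Derivatives).** *The function $N$ is differentiable on $\{0\le b<\kappa\}$, one-sidedly at $b=0$, and*
$$
\partial_b\log N=2\,\mathbb E_\omega x_1,\qquad \partial_\kappa\log N=-\mathbb E_\omega[ax_1+r(x_1)].
$$

**Proof.** Let primes denote the objects associated with $(\kappa',b')$. Lemma A.3 gives the identity
$$
N'-N=\int(e^{b'x_1}-e^{bx_1})\,d(\beta+\beta')(x)-\iint(e^{\kappa'x\cdot y}-e^{\kappa x\cdot y})\,d\beta(x)\,d\beta'(y).
$$
Expand the integrands to first order, uniformly on $\mathbb S$, and use the weak convergence of $\beta'$ to $\beta$. This proves differentiability, with $\partial_bN=2N\,\mathbb E_\omega x_1$ and $\partial_\kappa N=-N\,\mathbb E_\pi[x\cdot y]$. Now apply (8). ∎

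For the third part, let $s>0$ and $0\le m<1$. Put $\kappa(m)=s/(1-m^2)$ and
$$
\Phi(m,b)=2bm-\kappa(m)m^2-\log N(\kappa(m),b),\qquad F(s,m)=\max_{0\le b\le\kappa(m)}\Phi(m,b).
$$
The function $F$ is jointly continuous, since the maximum can be taken over $b/\kappa(m)\in[0,1]$.

**Lemma A.6.** *For each $s>0$, $F(s,0)\ge\Lambda(s)$ and $F(s,\cdot)$ is strictly increasing.*

**Proof.** Taking $b=0$ gives $F(s,0)\ge\Lambda(s)>0$.

Suppose that $m>0$ and $F(s,m)>0$. Write $\kappa=\kappa(m)$, and let $b$ attain the maximum. We have $b\ne\kappa$, because $\Phi(m,\kappa)=-\kappa(1-m)^2<0$. We also have $b\ne0$, because at $b=0$ the measure $\omega$ is uniform and $\partial_b\Phi=2m>0$. So $b$ is interior, and Lemma A.5 gives $\mathbb E_\omega x_1=m$.

Both marginals of $\pi$ equal $\omega$. Averaging the first coordinate of (8) therefore yields
$$
m=a+\mathbb E_\omega[x_1r(x_1)].
$$
Now differentiate $\Phi$ in $m$ with $b$ fixed. Using $\kappa(m)m^2=\kappa(m)-s$ and $\kappa'(m)=2m\kappa/(1-m^2)$,
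$$
\begin{aligned}
\partial_m\Phi&=2\kappa a-\frac{2m\kappa}{1-m^2}\big(1-am-\mathbb E_\omega r\big)\\
&=\frac{2\kappa}{1-m^2}\big(a-m+m\,\mathbb E_\omega r\big)
=-\frac{2\kappa}{1-m^2}\operatorname{Cov}_\omega\big(x_1,r(x_1)\big).
\end{aligned}
$$
This is positive, since $r$ is strictly decreasing and $\omega$ has full support. Consequently $F(s,m')>F(s,m)$ for all $m'>m$ sufficiently close to $m$.

Let $[0,\bar m)$ be the largest initial interval on which $F(s,\cdot)$ is positive. On any $[m_0,m_1]\subset(0,\bar m)$, the maximum of $F(s,\cdot)$ can be attained only at $m_1$. Together with continuity at $0$, this shows that $F(s,\cdot)$ is strictly increasing on $[0,\bar m)$. It is then at least $\Lambda(s)$ on that interval, and continuity forces $\bar m=1$. ∎

**Proof of Theorem 3.1.** If $m=1$, then $\nu$ is a point mass and both sides of (2) equal $\kappa$. The case $m=0$ is Lemma A.2. If $0<m<1$, put $s=\kappa(1-m^2)$. By (7) and Lemma A.6,
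$$
U_\kappa(\nu)-\kappa m^2\ge F(s,m)>\Lambda(s). \tag{9}
$$
∎

## B Additional material for Section 4

### B.1 Proof of Theorem 4.2, part 2

Suppose that $\lambda_k>\lambda$ with $k\ge2$. Let $Y$ be a non-zero homogeneous harmonic polynomial of degree $k$ in $(z_1,z_2,z_3)$. Define a vector field on $\mathbb R^d$ by
$$
\xi(z)=\big((z_1,z_2,z_3)\times\nabla Y,\ 0,\dots,0\big).
$$
Its coordinates are harmonic of degree $k$, since angular derivatives commute with the Laplacian. It is non-zero because $Y$ is not radial. It is also divergence-free and tangent to every centred sphere.

Its flow $h^t$ therefore preserves Lebesgue measure on every spherical shell. Letting the shell shrink to $\mathbb S$ shows that $h^t$ preserves $\sigma$, so the uniformity term does not depend on $t$. Since $h^t(z)=z+t\xi(z)+O(t^2)$ uniformly on $\mathbb S$, and $\|h^t\|=1$, formula (6) gives
$$
\mathbb E[h^t(Z)\cdot h^t(\tilde Z)]=\lambda+\sum_{j\ne1}(\lambda_j-\lambda)\|h^t_j\|^2=\lambda+t^2(\lambda_k-\lambda)\|\xi\|^2+O(t^3).
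$$
For small $t\ne0$, the encoder $h^t$ has smaller loss than the identity at every $\kappa>0$. All orthogonal maps have the same loss as the identity. ∎

### B.2 The spectrum of a unimodal pair

We use three standard facts (Atkinson and Han, 2012, Ch. 2). The first two are
$$
\big((1-t^2)^{\frac{d-1}2}P_{k,d}'\big)'=-k(k+d-2)(1-t^2)^{\frac{d-3}2}P_{k,d},\qquad
P_{k,d}'=\frac{k(k+d-2)}{d-1}P_{k-1,d+2}.
$$
The third, which follows from Laplace's integral representation, is that $|P_{j,d+2}(t)|<1$ for $j\ge1$ and $|t|<1$. For $k\ge1$, the first two give
$$
\int_s^1P_{k,d}(t)(1-t^2)^{\frac{d-3}2}\,dt=\frac{(1-s^2)^{\frac{d-1}2}}{d-1}P_{k-1,d+2}(s).
$$
Each level set $\{\psi>y\}$ is an interval with endpoints $s_y$ and $1$, where we take $s_y=1$ if it is empty. Integrating over levels gives, for a constant $c_d>0$,
$$
\lambda_k=c_d\int_0^\infty(1-s_y^2)^{\frac{d-1}2}P_{k-1,d+2}(s_y)\,dy .
$$
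Since $\psi$ is non-constant, $|s_y|<1$ on a set of levels of positive measure. Hence $\lambda>0$ and $\lambda_k<\lambda$ for $k\ge2$.

The pair has a density, so $\lambda<1$. Approximating $\psi$ by polynomials in $L^1$ shows that $\lambda_k\to0$. Therefore $\sup_{k\ge2}\lambda_k<\lambda$. ∎

### B.3 Proof of Theorem 4.5

Put
$$
\gamma=\lambda-\sup_{k\ge2}\lambda_k>0,\qquad \kappa^\circ=\min(\kappa^\star,\bar\kappa),\qquad \delta(h)=\min_{O\in\mathrm O(d)}\|h-O\|.
$$
Write $\eta(h)=\sum_{k\ge2}\|h_k\|^2$, and note that $m=\|h_0\|\le\delta(h)$. Below, $C$ denotes constants depending only on $d$ and $\bar\kappa$.

**Lemma B.1.** *Every encoder satisfies $\delta(h)^2\le C\,(m^2+\eta(h))$.*

**Proof.** Write $h(z)=Bz+q(z)$, where $Bz=h_1(z)$. Then $\|q\|^2=m^2+\eta(h)$ and $\|B\|_F^2\le d$. Let $Q=B^\top B-I_d$. Since $|h|=1$,
$$
|z^\top Qz|=\big||Bz|-1\big|\,(|Bz|+1)\le(1+\sqrt d)\,|q(z)|.
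$$
On the other hand,
$$
\int(z^\top Qz)^2d\sigma(z)=\frac{(\operatorname{tr}Q)^2+2\|Q\|_F^2}{d(d+2)}.
$$
So $\|Q\|_F\le C\|q\|$. An orthogonal polar factor $O$ of $B$ satisfies $\|B-O\|_F\le\|Q\|_F$, which proves the claim. ∎

**Lemma B.2 (Quadratic growth).** *There are $c,\varepsilon>0$ such that, if $\kappa\in[0,\bar\kappa]$ and $\mathcal L(h,\kappa)\le\ell(\kappa^\circ)+\varepsilon$, then*
$$
\mathcal L(h,\kappa)-\mathcal L(\mathrm{id},\kappa)\ge c\,\delta(h)^2 .
$$

**Proof.** We first show that near-minimisers are close to the minimisers. With $s=\kappa(1-m^2)\le\bar\kappa$, formula (6) gives
$$
\mathcal L(h,\kappa)\ge\ell(s)+\kappa\gamma\,\eta(h)+\big[U_\kappa(\nu)-\kappa m^2-\Lambda(s)\big].
$$
The first term is at least $\ell(\kappa^\circ)$, and the other two are non-negative.

Consider any sequence along which $\mathcal L\to\ell(\kappa^\circ)$. Then $s\to\kappa^\circ>0$, $\eta(h)\to0$, and the bracket tends to zero. Since $1-m^2\ge s/\bar\kappa$, the values of $m$ eventually stay away from $1$. By (9) and the continuity of $F$, they have no positive limit point. Thus $m\to0$ and $\kappa\to\kappa^\circ$, and $\delta(h)\to0$ by Lemma B.1. It therefore suffices to prove the claim when $\delta(h)$ and $|\kappa-\kappa^\circ|$ are small.

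Rotate so that $\nu$ has mean $me$, and write $A=A(\kappa)$. Apply Lemma A.2 with $\beta=(1+tx_1)\sigma$, where $t=dm/(1+A)\le\frac12$. For this measure,
$$
G_\kappa\beta(x)=e^{\Lambda(\kappa)}(1+tAx_1),\qquad\langle\beta,\beta\rangle_\kappa=e^{\Lambda(\kappa)}(1+t^2A/d).
$$
We have $\log(1+y)\ge y-y^2/2-|y|^3$ for $|y|\le\frac12$, and $\int x_1^2\,d\nu\le1/d+2\delta(h)$. Hence
$$
U_\kappa(\nu)-\Lambda(\kappa)\ge2tAm-\frac{t^2A(1+A)}d-2t^2\delta(h)-2t^3\ge\left(\frac{dA}{1+A}-4d^3\delta(h)\right)m^2 .
$$
Combining this with (6),
$$
\mathcal L(h,\kappa)-\mathcal L(\mathrm{id},\kappa)\ge\left(\frac{dA}{1+A}-\kappa(1-\lambda)-4d^3\delta(h)\right)m^2+\kappa\gamma\,\eta(h).
$$
At $\kappa=\kappa^\circ$ we have $A\le\lambda$, so Lemma A.1 gives $\kappa(1-\lambda)\le\kappa(1-A)<dA/(1+A)$. Both coefficients are therefore bounded away from zero when $\delta(h)$ and $|\kappa-\kappa^\circ|$ are small. Lemma B.1 completes the proof. ∎

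Let $R_M=\mathcal L_M-\log M-\mathcal L$. The averaging step in the next lemma is an instance of symmetric criticality (Palais, 1979).

**Lemma B.3 (No first-order error).** *For all encoders $h$ and all $\kappa\in[0,\bar\kappa]$,*
$$
|R_M(h,\kappa)|\le\frac C{\sqrt M},\qquad|R_M(h,\kappa)-R_M(\mathrm{id},\kappa)|\le\frac C{\sqrt M}\,\delta(h)^2 .
$$

**Proof.** Applying an orthogonal map to the output changes neither loss. We may thus assume that $\xi=h-\mathrm{id}$ has norm $\delta(h)$. For $t\in[0,1]$, the map $h^t=\mathrm{id}+t\xi$ takes values in the unit ball. Let $Z_0=\tilde Z$, let $Z_1,\dots,Z_M$ be the negatives, and put
$$
W_j=e^{\kappa h^t(Z)\cdot h^t(Z_j)},\qquad\bar W=\frac1M\sum_{j=0}^MW_j,\qquad p=\mathbb E[W_1\mid Z],\qquad R(t)=\mathbb E\log\frac{\bar W}p .
$$
Then $R(0)=R_M(\mathrm{id},\kappa)$ and $R(1)=R_M(h,\kappa)$.

All $W_j$ lie in $[e^{-\bar\kappa},e^{\bar\kappa}]$. Given $(Z,Z_i,Z_j)$, all but at most three summands of $\bar W$ are independent with mean $p$. Hence
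$$
\mathbb E\big[|\bar W-p|\ \big|\ Z,Z_i,Z_j\big]\le C/\sqrt M\qquad(0\le i,j\le M). \tag{10}
$$
This proves the first bound.

Let dots denote derivatives in $t$. Every $Z_j$ is uniform, so $\mathbb E\dot W_j^2$ and $\mathbb E|\ddot W_j|$ are at most $C\|\xi\|^2$. Differentiating gives
$$
\begin{aligned}
\dot R&=\frac1M\sum_j\mathbb E\frac{\dot W_j}{\bar W}-\mathbb E\frac{\dot p}p,\\
\ddot R&=\frac1M\sum_j\mathbb E\frac{\ddot W_j}{\bar W}-\frac1{M^2}\sum_{i,j}\mathbb E\frac{\dot W_i\dot W_j}{\bar W^2}-\mathbb E\left[\frac{\ddot p}p-\frac{\dot p^2}{p^2}\right].
\end{aligned}
$$
By (10), replacing $\bar W$ by $p$ in the denominators changes $\dot R$ by at most $C\|\xi\|/\sqrt M$, and $\ddot R$ by at most $C\|\xi\|^2/\sqrt M$. After this replacement, each summand with distinct non-zero indices equals the corresponding expectation involving $p$. The remaining summands have total weight $O(1/M)$. Therefore
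$$
|\dot R|\le C\|\xi\|/\sqrt M,\qquad|\ddot R|\le C\|\xi\|^2/\sqrt M .
$$

It remains to improve the bound on $\dot R(0)$. At $t=0$ we have $\dot W_j=\kappa W_j\,(\xi(Z)\cdot Z_j+Z\cdot\xi(Z_j))$. So the formula for $\dot R(0)$ defines a linear functional $J(\xi)$ on all of $L^2(\sigma;\mathbb R^d)$. By the same estimate, its norm is at most $C/\sqrt M$.

Isotropy makes $J$ invariant under $\xi\mapsto O^\top\xi(O\,\cdot)$. Hence $J(\xi)=J(\bar\xi)$, where $\bar\xi(z)=\int O^\top\xi(Oz)\,dO$ is the Haar average over $\mathrm O(d)$. The vector $\bar\xi(z)$ is fixed by the stabiliser of $z$, so it is a multiple of $z$. Since $|z+\xi(z)|=1$, the multiple is
$$
z\cdot\bar\xi(z)=\mathbb E[Z\cdot\xi(Z)]=-\tfrac12\|\xi\|^2 .
$$
Thus $|\dot R(0)|\le C\|\xi\|^2/\sqrt M$, and Taylor's formula gives the second bound. ∎

**Proof of Theorem 4.5.** Let $L^\circ=\min_{\kappa\in[0,\bar\kappa]}\mathcal L_M(\mathrm{id},\kappa)$, and suppose that $\mathcal L_M(h,\kappa)\le L^\circ$ with $\kappa\in[0,\bar\kappa]$. The first bound of Lemma B.3 gives $\mathcal L(h,\kappa)\le\ell(\kappa^\circ)+2C/\sqrt M$. For large $M$, Lemma B.2 therefore applies. With the second bound of Lemma B.3, it yields
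$$
0\ge\mathcal L_M(h,\kappa)-\mathcal L_M(\mathrm{id},\kappa)\ge\big(c-C/\sqrt M\big)\,\delta(h)^2 .
$$
For large $M$ this forces $\delta(h)=0$. So the minimum is $L^\circ$, and the encoders attaining it are exactly the orthogonal maps. ∎

## C Additional material for Section 5

### C.1 Proof of Proposition 5.1

Part 1 follows from Theorem 3.2, since $(d-1)\chi(\lambda)<\kappa^\star$ by Lemma A.1.

For part 2, let $d\ge3$ and $\kappa>\kappa^\star$. Write $z=z_1e+z_\perp$ and $u(z)=z_\perp/|z_\perp|$. Under $\sigma$, the vector $u$ is uniform on the equator and independent of $z_1$. Define the contracted encoder
$$
h(z)=\sqrt{1-\kappa^\star/\kappa}\;e+\sqrt{\kappa^\star/\kappa}\;u(z).
$$
Writing $e'$ for the second basis vector, its loss is
$$
\mathcal L(h,\kappa)=-\kappa^\star\,\mathbb E[u(Z)\cdot u(\tilde Z)]+\log\mathbb Ee^{\kappa^\star e'\cdot u(Z)} .
$$

We bound both terms using $0\le1-|z_\perp|\le z_1^2$. The squared $L^2$ distance from $u$ to the linear map $z_\perp$ is at most $1/d$. So the harmonics of $u$ of degree other than one have total squared norm at most $1/d$, and (6) gives
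$$
\mathbb E[u(Z)\cdot u(\tilde Z)]\ge\lambda-2/d .
$$
Next, $e'\cdot z\ge e'\cdot u(z)-z_1^2$. By independence and Jensen's inequality,
$$
\Lambda(\kappa^\star)\ge\log\mathbb Ee^{\kappa^\star e'\cdot u(Z)}-\kappa^\star/d .
$$
Together with Lemma A.1, these bounds give
$$
\mathcal L(h,\kappa)\le\ell(\kappa^\star)+3\kappa^\star/d\le\ell(\kappa^\star)+3\chi(\lambda).
$$

Orthogonal maps have loss $\ell(\kappa)$. Lemma A.1 gives $\kappa^\star<d\chi(\lambda)$ and $\ell'(s)\ge\chi^{-1}(s/d)-\lambda$. Thus, for $\kappa\ge d\chi(\lambda)+C_\lambda\sqrt d$,
$$
\ell(\kappa)-\ell(\kappa^\star)\ge d\int_{\chi(\lambda)}^{\chi(\lambda)+C_\lambda/\sqrt d}\big(\chi^{-1}(y)-\lambda\big)\,dy .
$$
The right-hand side tends to $C_\lambda^2/(2\chi'(\lambda))$ as $d\to\infty$. If $C_\lambda^2>6\chi(\lambda)\chi'(\lambda)$, then $h$ has smaller loss than every orthogonal map once $d$ is large enough. ∎

### C.2 Proof of Theorem 5.2

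An affine map $h(z)=Bz+c$ has unit norm on $\mathbb S$ exactly when $B^\top c=0$ and $B^\top B=(1-|c|^2)I_d$. Its loss is then $\ell(\kappa(1-|c|^2))$. So the least loss among affine encoders is $\ell(\kappa^\star)$, and it is attained exactly by the pairs in the statement.

For a general encoder, define the conditional densities
$$
p^\star(z'\mid z)=e^{\kappa^\star z\cdot z'-\Lambda(\kappa^\star)},\qquad q(z'\mid z)\propto e^{\kappa h(z)\cdot h(z')}
$$
with respect to $\sigma$. Under the vMF pair, the loss is the cross-entropy of $q$ relative to $p^\star$, as in Zimmermann et al. (2021). Changing the law of the pair affects only the alignment term. By (6),
$$
\mathcal L(h,\kappa)-\ell(\kappa^\star)=\mathbb E\,\mathrm{KL}\big(p^\star(\cdot\mid Z)\,\|\,q(\cdot\mid Z)\big)+\kappa\sum_{k\ge2}(\lambda_k^\star-\lambda_k)\|h_k\|^2 . \tag{11}
$$

Suppose that $\lambda_k\le\lambda_k^\star$ for all $k\ge2$. Both terms in (11) are non-negative, so the minimum is $\ell(\kappa^\star)$. A minimiser has $q=p^\star$, which means that
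$$
\kappa\,h(z)\cdot h(z')=\kappa^\star z\cdot z'+f(z)
$$
almost everywhere, for some bounded $f$. Multiply by $Y(z)Y(z')$, where $Y$ is any spherical harmonic of degree at least two, and integrate. This gives $|\int Yh\,d\sigma|^2=0$. Hence $h$ is affine.

Suppose instead that $\lambda_k>\lambda_k^\star$ for some $k\ge2$. Take a harmonic $Y$ of degree $k$ with $\|Y\|=1$. For small $\varepsilon>0$, put
$$
h^\varepsilon(z)=\big(\sqrt{1-\varepsilon Y(z)^2}\;z,\ \sqrt\varepsilon\,Y(z),\ 0,\dots,0\big),\qquad\kappa=\kappa^\star .
$$
Then $h^\varepsilon(z)\cdot h^\varepsilon(z')=z\cdot z'+O(\varepsilon)$ uniformly, so the divergence in (11) is $O(\varepsilon^2)$. The first $d$ coordinates differ from $z$ by $O(\varepsilon)$, so the second term in (11) is $\varepsilon\kappa^\star(\lambda_k^\star-\lambda_k)+O(\varepsilon^2)$. For small $\varepsilon$ the loss is below $\ell(\kappa^\star)$, and no affine encoder is a minimiser. ∎
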